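\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\Nn}{\mathbb N}
\newcommand{\Zz}{\mathbb Z}
\newcommand{\Rr}{\mathbb R}
\newcommand{\Sinf}{\mathbf S}
\newcommand{\Us}{\mathbf 1}
\newcommand{\sh}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sm}{\setminus}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Hom}{\operatorname{Hom}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title[Multinomial coefficients on finite information structures]{Fonten\'e--Ward coefficients and the combinatorial cohomology of arbitrary finite information structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vigneaux proved that, on a nondegenerate product of two variables, every $1$-cocycle of combinatorial information cohomology is a Fonten\'e--Ward multinomial coefficient. We determine all the $1$-cocycles of an arbitrary finite information structure, with values in an arbitrary abelian group: they decompose uniquely along a family of trees attached to the structure. For a nonzero group and a nontrivial structure other than a single binary variable, it follows that the Fonten\'e--Ward coefficients are the only $1$-cocycles if and only if a certain graph on pairs of outcomes is connected. For these structures and each $\alpha>0$, the same condition is necessary and sufficient for the $\alpha$-entropy to span the measurable probabilistic $1$-cocycles. We also express the combinatorial cohomology of any finite structure, in every degree, through posets of histograms. When every finite set of variables admits a nontrivial variable independent of each of its members, as happens for infinitely many coins, the result is the stable cohomology of the Eilenberg--Mac Lane spaces $K(\Zz,k)$.
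\end{abstract}

\maketitle
\tableofcontents

\section{Motivations and main results}

To spell a word whose three letters occur $a$, $b$ and $c$ times, one may first place the third letter and then distribute the other two. Therefore
\[
\binom{a+b+c}{a,b,c}=\binom{a+b+c}{a+b,c}\binom{a+b}{a,b}.
\]
Algebraically this is a cancellation of factorials, so it survives when $n!$ is replaced by $[n]_D!=D_1\cdots D_n$, for a positive sequence $D$ with $D_1=1$. The resulting \emph{Fonten\'e--Ward coefficients} \cite{Fontene,Ward},
\[
W_D(\nu_1,\dots,\nu_s)=\frac{[\nu_1+\dots+\nu_s]_D!}{[\nu_1]_D!\cdots[\nu_s]_D!},
\]
satisfy one such identity for every surjection $\pi$ that groups their arguments:
\begin{equation}\label{eq:intro}
W_D(\nu)=W_D(\pi_*\nu)\prod_y W_D(\nu|_{\pi^{-1}(y)}).
\end{equation}
The chain rule of entropy is the additive counterpart of \eqref{eq:intro}. Which collections of these identities characterize $W_D$, or the entropy? And what are the solutions of the other collections?

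The natural setting for these questions is the information cohomology of Baudot and Bennequin \cite{BB}, as developed by Vigneaux \cite{V1,V2}. An \emph{information structure} is a poset of variables $X$, with sets of outcomes $E_X$ related by surjections. Its combinatorial $1$-cocycles are the families of functions, one for each variable, that satisfy \eqref{eq:intro} for those surjections. No symmetry is assumed.

The main theorem of Vigneaux \cite[Prop.~6]{V2} says that a $1$-cocycle equals some $W_D$ on $X$, $Y$ and $XY$, provided that the product $XY$ is \emph{nondegenerate}. This hypothesis is formulated with lattice paths. It requires in particular that two outcomes of one variable be compatible, between them, with all the outcomes of the other. For entropy, \cite{V1} proves a parallel theorem and examines some degenerate cases, where the cohomology is infinite dimensional. We are not aware of an earlier necessary and sufficient condition, or of a general solution, in either setting.

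We provide both. In Section~\ref{sec:clans}, we attach to each variable $X$ of a finite information structure a rooted tree with set of leaves $E_X$. The arrows of the structure identify nodes of different trees, and each resulting class of nodes is either \emph{flexible} or \emph{rigid}. Theorem~\ref{thm:main} shows that the $1$-cocycles are exactly the products
\[
\psi_X(\nu)=\prod_{T\text{ node of }X} g_T\bigl(\text{total counts of the children of }T\bigr).
\]
On a flexible class, $g_T$ is a Fonten\'e--Ward coefficient. On a rigid class, $g_T$ is arbitrary, subject to a normalization and to invariance under a finite monodromy group. Different classes are independent of each other, and the values may lie in any abelian group.

The criterion for uniqueness can be stated without trees. The \emph{pair graph} of a structure has a vertex $(X,\{x,x'\})$ for every variable $X$ and every two distinct outcomes $x,x'\in E_X$. For each nonidentity arrow $\pi:X\to Y$ with $\pi x\neq\pi x'$, an edge joins this vertex to $(Y,\{\pi x,\pi x'\})$. Leave aside the trivial structure and the one formed by a single binary variable, and fix $\alpha>0$. By Theorems~\ref{thm:criterion} and~\ref{thm:prob}, the following statements are then equivalent:
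\begin{enumerate}
\item the pair graph is connected;
\item every combinatorial $1$-cocycle, with values in a given nonzero group, is a Fonten\'e--Ward coefficient;
\item every measurable probabilistic $1$-cocycle of type $\alpha$ is a multiple of the $\alpha$-entropy.
\end{enumerate}
Thus histograms of just two observations decide both characterizations.

For two distinct variables, nondegeneracy can be replaced by the following hypothesis: \emph{the bipartite graph $E_{XY}\subset E_X\times E_Y$ is connected, and no vertex is adjacent to two leaves}. On the structure generated by $X$ and $Y$, and for a nonzero group of values, this is also necessary (Proposition~\ref{prop:two}).

The computations of \cite{V2} concern degrees $0$ and $1$. In higher degrees, Lazovskiy, Kazantsev and Stasenko \cite{LKS} recently used a reduced complex to detect probabilistic classes of degree $n$ on the Boolean structure of $n$ variables. For combinatorial coefficients with values in an abelian group $A$, we prove that every finite information structure $\Sinf$ satisfies
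\[
H^n(\Sinf,\sh G^A)\cong\prod_{N\geq1}\widetilde H^{n-1}(\mathbf U_N;A),
\]
where $\mathbf U_N$ is the poset of histograms of $N$ observations that are not all equal (Theorem~\ref{thm:all}). For infinitely many coins, and more generally under the independence hypothesis of Theorem~\ref{thm:stable}, this product is the stable cohomology of $K(\Zz,k)$. On such structures, allowing the functionals to take negative values produces nonzero classes in every degree $n\geq2$, which are counted by Steenrod operations.

\section{Information structures and their cohomology}\label{sec:structures}

We recall the definitions of \cite{V1,V2}. A \emph{finite information structure} consists of a poset $\Sinf$, viewed as a category, and a functor $X\mapsto E_X$ to finite sets and surjections, such that:
\begin{enumerate}
\item $\Sinf$ has a terminal object $\Us$, and $E_\Us$ is a point;
\item the product $XY$ exists whenever there are arrows $X\leftarrow Z\to Y$, and the map $E_{XY}\to E_X\times E_Y$ is injective;
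\item only identity arrows induce bijections.
\end{enumerate}
The poset itself may be infinite. We use the same letter for an arrow and for its surjection, and say that $X$ \emph{refines} $Y$ if $X\to Y$. Note that $|E_X|\geq2$ for $X\neq\Us$. We always assume that $\Sinf\neq\{\Us\}$. The structure is a \emph{single coin} if $\Sinf=\{X,\Us\}$ with $|E_X|=2$.

The set $\sh S_X=\{Y:X\to Y\}$ is a commutative monoid of idempotents. It is finite: if $Y$ and $Y'$ induce the same partition of $E_X$, then $Y=YY'=Y'$ by (2) and (3). The rings $\sh R_X=\Zz[\sh S_X]$ form a presheaf $\sh R$. For a presheaf $\sh M$ of $\sh R$-modules, set
\[
C^n(\sh M)=\prod_{(X_1,\dots,X_n)}\sh M_{X_1\cdots X_n},
\]
where the product runs over the tuples that have a common refinement, and $C^0(\sh M)=\sh M_\Us$. With pullbacks left implicit, the coboundary is
\begin{multline*}
\delta\psi[X_1|\cdots|X_{n+1}]=X_1.\psi[X_2|\cdots|X_{n+1}]\\
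+\sum_{i=1}^n(-1)^i\psi[\cdots|X_iX_{i+1}|\cdots]+(-1)^{n+1}\psi[X_1|\cdots|X_n].
\end{multline*}
We write $Z^n(\sh M)$ for the cocycles and $H^n(\Sinf,\sh M)$ for the cohomology.

This complex is $\Hom_{\sh R}(\sh B_\bullet,\sh M)$, where $\sh B_\bullet$ is the bar resolution of the constant presheaf $\Zz$ with trivial action. Each $\sh B_n$ is projective, because $C^n$ is an exact functor. Hence any projective resolution of $\Zz$ computes the same groups.\footnote{The ground ring in \cite{V1,V2} is $\Rr$. For real modules, the complex $C^\bullet$ is unaffected by this change.}

\section{Counting functions and clans}\label{sec:clans}

Let $A$ be an abelian group, written additively from now on. Let $\Lambda$ be either $\Nn=\{0,1,\dots\}$ or $\Rr_{\geq0}$; the second case is needed in Section~\ref{sec:prob}. For a finite set $E$, an element $\nu\in\Lambda^E$ and $B\subset E$, put $\nu(B)=\sum_{x\in B}\nu(x)$ and $\norm\nu=\nu(E)$. The element $\nu|_B\in\Lambda^E$ agrees with $\nu$ on $B$ and vanishes elsewhere. Any map $\rho:E\to E'$ gives $\rho_*\nu(y)=\nu(\rho^{-1}y)$. The unit vectors are denoted by $e_x$.

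Let $\sh G^{\Lambda,A}_X$ be the group of functions $g:\Lambda^{E_X}\to A$ with $g(0)=0$. The pullbacks $g\mapsto g\circ\pi_*$ and the action
\[
(Y.g)(\nu)=\sum_{y\in E_Y}g(\nu|_{\pi^{-1}y}),\qquad \pi:X\to Y,
\]
make $\sh G^{\Lambda,A}$ an $\sh R$-module, as in \cite[Sec.~3]{V2}. We abbreviate $\sh G^{\Nn,A}$ to $\sh G^A$. Vigneaux's module is obtained when $A$ is the multiplicative group $\Rr_+^*$.

A function on $\Lambda^E$ is \emph{reduced} if it vanishes whenever $|\supp\nu|\leq1$. A sequence $D=(D_n)_{n\geq1}$ in $A$ is \emph{admissible} if $D_1=0$. It defines on every $\Nn^E$ the reduced function
\[
W_D(\nu)=L_D(\norm\nu)-\sum_{x\in E}L_D(\nu(x)),\qquad L_D(n)=D_1+\dots+D_n.
\]
If $|E|\geq2$, this function determines $D$, since $W_D(n-1,1)=D_n$. For any map $\rho:E\to E'$,
\begin{equation}\label{eq:grouping}
W_D(\nu)=W_D(\rho_*\nu)+\sum_{y\in E'}W_D(\nu|_{\rho^{-1}y}).
\end{equation}

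\begin{lem}\label{lem:cocycle}
A $1$-cochain $(\psi_X)_X$ of $\sh G^{\Lambda,A}$ is a cocycle if and only if
\begin{equation}\label{eq:chain}
\psi_X(\nu)=\psi_Y(\pi_*\nu)+\sum_{y\in E_Y}\psi_X(\nu|_{\pi^{-1}y})
\end{equation}
for every arrow $\pi:X\to Y$. In that case each $\psi_X$ is reduced, and $\psi_X(\nu)=\psi_Y(\pi_*\nu)$ whenever $\pi$ is injective on $\supp\nu$.
\end{lem}
\begin{proof}
Equation \eqref{eq:chain} says that $\delta\psi[Y|X]=0$. Assume that it holds for all arrows. The identity arrow and a $\nu$ supported at one point give $\psi_X(\nu)=0$, and the last assertion follows. The map $E_{YZ}\to E_Z$ is injective on each fibre of $E_{YZ}\to E_Y$, so $Y.\psi_{YZ}=Y.\psi_Z$. Therefore \eqref{eq:chain} for $YZ\to Y$ gives $\delta\psi[Y|Z]=0$.
\end{proof}

Equation \eqref{eq:chain} allows one to merge the outcomes in a fibre of $\pi$. Combining several such equations allows one to merge other sets as well, which we now describe. Two sets \emph{overlap} if they meet and neither contains the other. A family of nonempty subsets of $E$ is \emph{weakly partitive} if it contains $E$ and the singletons, and if it contains $B\cup C$, $B\cap C$ and $B\sm C$ for any overlapping members $B,C$.

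\begin{defi}
A \emph{clan system} assigns to each variable $X$ a weakly partitive family on $E_X$, in such a way that images and preimages of members under the arrows of $\Sinf$ are members. All nonempty subsets form a clan system, and an intersection of clan systems is another one. The members of the smallest clan system are called \emph{clans}.
\end{defi}

In particular, fibres of arrows are clans.

A function of $\nu\in\Lambda^E$ is \emph{$B$-blind} if it depends only on $\nu|_{E\sm B}$ and $\nu(B)$. A reduced function $g$ \emph{splits along} a nonempty set $B$ if
\[
\Delta_B(\nu):=g(\nu)-g(\nu|_B)
\]
is $B$-blind. Equivalently,
\begin{equation}\label{eq:split}
g(\nu)=g(\nu|_B)+g\bigl(\nu|_{E\sm B}+\nu(B)e_b\bigr)\qquad\text{for all $\nu$ and all $b\in B$.}
\end{equation}
The next result is analogous to Gorman's theorem on overlapping separable sets of a utility function \cite{Gorman}; see \cite{MR} for other instances of this principle.

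\begin{prop}\label{prop:split}
If $\psi\in Z^1(\sh G^{\Lambda,A})$, then $\psi_X$ splits along every clan of $X$.
\end{prop}
\begin{proof}
It suffices to show that the sets along which the functions $\psi_X$ split form a clan system. The whole set and the singletons clearly qualify. We use three properties of a $B$-blind function $h$.
\begin{itemize}
\item It is $B'$-blind for $B'\subset B$.
\item The function $\nu\mapsto h(\nu|_{B'})$ is $B$-blind for $B'\supset B$.
\item If $h$ is also $C$-blind and $z\in B\cap C$, then $h$ is $(B\cup C)$-blind. Indeed, one can move the mass of $B$ to $z$, and then that of $C$.
\end{itemize}

Suppose that $g=\psi_X$ splits along overlapping sets $B$ and $C$. The function
\[
\Delta_{B\cup C}(\nu)=\Delta_B(\nu)-\Delta_B(\nu|_{B\cup C})
\]
is $B$-blind, and by symmetry $C$-blind, so it is $(B\cup C)$-blind. The function
\[
\Delta_{B\cap C}(\nu)=\Delta_B(\nu)+\Delta_C(\nu|_B)
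\]
is $(B\cap C)$-blind. For the difference, choose $c\in C\sm B$ and put $\nu'=\nu|_{B\sm C}+\nu(B\cap C)e_c$. Splitting along $C$ gives $g(\nu|_B)=g(\nu|_{B\cap C})+g(\nu')$. Since $\nu'|_B=\nu|_{B\sm C}$, we obtain
\[
\Delta_{B\sm C}(\nu)=\Delta_B(\nu)+g(\nu|_{B\cap C})+\Delta_B(\nu').
\]
All three terms are $(B\sm C)$-blind functions of $\nu$.

Now let $\pi:X\to Y$, and indicate the variable by a superscript. If $\psi_Y$ splits along $B$, then by \eqref{eq:chain}
\[
\Delta^X_{\pi^{-1}B}(\nu)=\Delta^Y_B(\pi_*\nu)+\sum_{y\notin B}\psi_X(\nu|_{\pi^{-1}y}),
\]
which is $\pi^{-1}B$-blind. If $\psi_X$ splits along $B$, choose a section $s$ of $\pi$ with $s(\pi B)\subset B$. Then $s^{-1}B=\pi B$, and Lemma~\ref{lem:cocycle} gives $\Delta^Y_{\pi B}(\mu)=\Delta^X_B(s_*\mu)$, which is $\pi B$-blind.
\end{proof}

A \emph{node} of $X$ is a clan $T\subset E_X$ that has at least two elements and overlaps no clan. The nodes and the singletons form a tree under inclusion, with root $E_X$. The set $\ch(T)$ of children of a node $T$ is a partition of $T$ into at least two parts. We call $T$ \emph{brittle} if some clan is the union of at least two of its children, but not of all of them. Otherwise $T$ is \emph{prime}. A brittle node has at least three children.

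We need the following part of the structure theorem for weakly partitive families, due to Chein, Habib and Maurer.

\begin{prop}[{\cite{CHM}; see also \cite[Thm.~4]{BHLM}}]\label{prop:CHM}
In a weakly partitive family on a finite set, the children of a brittle node can be ordered so that every union of consecutive children belongs to the family.
\end{prop}

The trees of different variables fit together as follows.

\begin{lem}\label{lem:trees}
Let $\pi:X\to Y$ be an arrow.
\begin{enumerate}
\item[(a)] The map $T'\mapsto\pi^{-1}T'$ is a bijection from the nodes of $Y$ onto the nodes of $X$ that are not contained in a fibre of $\pi$.
\item[(b)] For such a node $T=\pi^{-1}T'$, each child of $T$ is mapped into a child of $T'$. This defines a surjection $\pi_T:\ch(T)\to\ch(T')$. If $|\pi_T^{-1}(C')|\geq2$, then $C'$ is a singleton.
\item[(c)] If $T$ is prime, then $\pi_T$ is bijective.
\end{enumerate}
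\end{lem}
\begin{proof}
(a) Let $T$ be a node of $X$ that lies in no fibre. It contains every fibre that it meets, so $T=\pi^{-1}\pi T$ and $|\pi T|\geq2$. If a clan $C$ overlapped $\pi T$, then $\pi^{-1}C$ would overlap $T$. Thus $\pi T$ is a node.

Conversely, let $T'$ be a node of $Y$, and suppose that a clan $C$ overlaps $\pi^{-1}T'$. The clan $\pi C$ meets both $T'$ and its complement, hence contains $T'$. Choose $y\in T'$ whose fibre $F$ is not contained in $C$. Then $F$ overlaps $C$, so $C\sm F$ is a clan. Its image $\pi C\sm\{y\}$ overlaps $T'$, because $|T'|\geq2$. This is a contradiction.

(b) By (a), the image of a child of $T$ is a point or a node strictly contained in $T'$. It therefore lies in a child of $T'$. If $C'\in\ch(T')$ is not a singleton, then $\pi^{-1}C'$ is a node strictly contained in $T$, so it lies in a single child.

(c) For $C'\in\ch(T')$, the clan $\pi^{-1}C'$ is the union of the children in $\pi_T^{-1}(C')$, and it differs from $T$.
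\end{proof}

\begin{defi}
A \emph{class} is an equivalence class of pairs $(X,T)$, with $T$ a node of $X$, for the relation generated by $(X,\pi^{-1}T')\sim(Y,T')$. It is \emph{flexible} if it contains a brittle node, and \emph{rigid} otherwise.

In a rigid class $\tau$, all the maps $\pi_T$ are bijections. Choose a node $T_\tau$ in it. Composing these bijections and their inverses along closed zigzags based at $T_\tau$ gives a group $\Gamma_\tau$ of permutations of $\ch(T_\tau)$, the \emph{monodromy group} of $\tau$.
\end{defi}

Roots are equivalent only to roots. Classes and monodromy groups do not depend on $A$ or $\Lambda$.

\section{Combinatorial information cohomology}

\subsection{Computation of $H^1$}

We first solve the equations at a brittle node. The argument is a familiar one for branching information measures \cite{Ng}. For $\Lambda=\Nn$ and $k=3$, it amounts to the combinatorial fundamental equation of \cite[Prop.~5]{V2}.

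\begin{lem}\label{lem:interval}
Let $k\geq3$, and let $g:\Lambda^k\to A$ be reduced and split along every interval of $\{1,\dots,k\}$. Then $f(a,b)=g(ae_1+be_2)$ satisfies
\begin{gather}
f(a,b)+f(a+b,c)=f(b,c)+f(a,b+c),\label{eq:assoc}\\
g(\mu)=\sum_{j=2}^kf(\mu_1+\dots+\mu_{j-1},\mu_j).\label{eq:telescope}
\end{gather}
If $\Lambda=\Nn$, then $g=W_D$ for an admissible sequence $D$.
\end{lem}
\begin{proof}
For $i<j$, put $f_{ij}(a,b)=g(ae_i+be_j)$. Equation \eqref{eq:split} for the intervals $[i+1,j]$ and $[i,j-1]$ gives $f_{i,i+1}=f_{ij}=f_{j-1,j}$. Hence all the $f_{ij}$ equal $f$. Applying \eqref{eq:split} to $\mu|_{[1,j]}$ and $B=[1,j-1]$, for $j=2,\dots,k$, gives \eqref{eq:telescope}. Splitting $g(ae_1+be_2+ce_3)$ along $\{1,2\}$ and along $\{2,3\}$ gives \eqref{eq:assoc}.

If $\Lambda=\Nn$, put $D_n=f(n-1,1)$. For $c=1$, equation \eqref{eq:assoc} reads
\[
f(a,b+1)=f(a,b)+D_{a+b+1}-D_{b+1}.
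\]
Since $f(a,0)=0$, induction on $b$ shows that $f(a,b)=W_D(a,b)$. Then \eqref{eq:telescope} telescopes to $W_D(\mu)$.
\end{proof}

For a node $T$ of $X$ and $\nu\in\Lambda^{E_X}$, write $\nu_T=(\nu(C))_{C\in\ch(T)}$.

\begin{theorem}\label{thm:main}
Let $\Sinf$ be a finite information structure and $A$ an abelian group. A $1$-cochain $\psi$ of $\sh G^A$ is a cocycle if and only if
\begin{equation}\label{eq:expansion}
\psi_X(\nu)=\sum_{T\text{ node of }X}g_T(\nu_T)\qquad\text{for all $X$ and $\nu$,}
\end{equation}
for reduced functions $g_T:\Nn^{\ch(T)}\to A$ that satisfy the following conditions.
\begin{enumerate}
\item[(F)] For each flexible class there is an admissible sequence $D$ such that $g_T=W_D$ for all nodes $T$ in the class.
\item[(R)] If $T=\pi^{-1}T'$ lies in a rigid class, then $g_T=g_{T'}\circ(\pi_T)_*$.
\end{enumerate}
The functions $g_T$ are unique. Consequently,
\[
Z^1(\sh G^A)\cong\prod_{\tau\text{ flexible}}\mathrm{Adm}(A)\times\prod_{\tau\text{ rigid}}\mathrm{Red}_\tau(A),
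\]
where $\mathrm{Adm}(A)$ is the group of admissible sequences and $\mathrm{Red}_\tau(A)$ is the group of $\Gamma_\tau$-invariant reduced functions $\Nn^{\ch(T_\tau)}\to A$. The coboundaries are the cochains $W_D$; they correspond to $g_T=W_D$ with the same $D$ at every node.
\end{theorem}
\begin{proof}
\emph{Uniqueness.} Given a node $T$, choose a point $r(C)\in C$ in each child. Let $\mu\in\Nn^{\ch(T)}$. For any other node of $X$, the support of $r_*\mu$ meets at most one of its children. Hence \eqref{eq:expansion} forces
\begin{equation}\label{eq:gT}
g_T(\mu)=\psi_X(r_*\mu).
\end{equation}

\emph{Necessity.} Let $\psi$ be a cocycle, and define $g_T$ by \eqref{eq:gT}. This function is reduced. By Proposition~\ref{prop:split}, $\psi_X$ splits along each child of $T$, so $g_T$ does not depend on $r$. Applying \eqref{eq:split} to the children one after another gives
\[
\psi_X(\nu|_T)=g_T(\nu_T)+\sum_{C\in\ch(T)}\psi_X(\nu|_C).
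\]
Singletons contribute zero, and \eqref{eq:expansion} follows by induction on the tree.

If $T$ is brittle, order its children as in Proposition~\ref{prop:CHM}. Then $\psi_X$ splits along each union of consecutive children, so $g_T$ splits along each interval. By Lemma~\ref{lem:interval}, $g_T$ is a Fonten\'e--Ward coefficient.

Next let $T=\pi^{-1}T'$, and let $\sigma$ be a section of $\pi_T$. The map $\pi r\sigma$ chooses a point in each child of $T'$. In particular, $\pi$ is injective on the image of $r\sigma$, and Lemma~\ref{lem:cocycle} yields
\begin{equation}\label{eq:section}
g_{T'}(\mu)=g_T(\sigma_*\mu).
\end{equation}
This proves (R). It also shows that $g_T=W_D$ implies $g_{T'}=W_D$.

Suppose conversely that $g_{T'}=W_D$. If $T$ is prime, then $\sigma$ is bijective and $g_T=W_D$. If $T$ is brittle, then $g_T=W_{D'}$ for some $D'$, and \eqref{eq:section} forces $D'=D$, since $T'$ has at least two children. Thus the equality $g_T=W_D$ spreads from one brittle node to its whole class. This proves (F).

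\emph{Sufficiency.} Define $\psi$ by \eqref{eq:expansion}, and fix $\pi:X\to Y$. We verify \eqref{eq:chain} node by node, using Lemma~\ref{lem:trees}(a). A node $T$ contained in a fibre contributes $g_T(\nu_T)$ to each side.

Every other node has the form $T=\pi^{-1}T'$. For such a node, $(\pi_*\nu)_{T'}=(\pi_T)_*\nu_T$, and
\[
\sum_{y\in E_Y}g_T\bigl((\nu|_{\pi^{-1}y})_T\bigr)=\sum_{C'\in\ch(T')}g_T\bigl(\nu_T|_{\pi_T^{-1}(C')}\bigr).
\]
Indeed, the terms with $y\notin T'$ vanish. If $\pi_T^{-1}(C')$ has one element, the term indexed by $C'$ and those indexed by $y\in C'$ vanish, because $g_T$ is reduced. Otherwise $C'=\{y\}$ by Lemma~\ref{lem:trees}(b), and the two corresponding terms coincide. It remains to check that
\[
g_T(\mu)=g_{T'}\bigl((\pi_T)_*\mu\bigr)+\sum_{C'\in\ch(T')}g_T\bigl(\mu|_{\pi_T^{-1}(C')}\bigr).
\]
In a flexible class this is \eqref{eq:grouping}. In a rigid class the last sum vanishes, and the equation is (R).

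A family satisfying (R) on a rigid class $\tau$ is determined by $g_{T_\tau}$, and the only constraint on this reduced function is invariance under $\Gamma_\tau$. This gives the product formula. Finally, a $0$-cochain is a function $\Psi:\Nn\to A$ with $\Psi(0)=0$. Its coboundary is $W_D$, where $L_D(n)=n\Psi(1)-\Psi(n)$, and every admissible $D$ occurs.
\end{proof}

\begin{ex}
Take variables $X_i$, for $i\in\Zz/3$, with outcomes $\{\pm1\}\times\{0,1\}$. Add $\Us$ and the three products $X_iX_{i+1}$, but no triple product. Given signs $\epsilon_i$, let
\[
E_{X_iX_{i+1}}=\{((s,a),(t,b)):t=\epsilon_is\}.
\]
The first sign divides the outcomes of each nontrivial variable into two halves $E^\pm$. In a product, each half is a $2\times2$ grid. Its rows and columns are fibres, and they generate all its nonempty subsets by unions and intersections of overlapping sets. The whole sets and the nonempty subsets of the halves form a clan system, so these are the clans.

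The roots form one rigid class, and the halves lie in flexible classes. If all $\epsilon_i=1$, the general cocycle is
\[
\psi_X(\nu)=h\bigl(\nu(E^+),\nu(E^-)\bigr)+W_{D^+}(\nu|_{E^+})+W_{D^-}(\nu|_{E^-}),
\]
with $h$ any reduced function. If exactly one $\epsilon_i$ is $-1$, going around the triangle exchanges the halves. The formula is the same, but now $D^+=D^-$ and $h$ must be symmetric.
\end{ex}

\begin{theorem}\label{thm:criterion}
Let $\Sinf\neq\{\Us\}$ be a finite information structure and let $A\neq0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Every element of $Z^1(\sh G^A)$ is of the form $W_D$, that is, $H^1(\Sinf,\sh G^A)=0$.
\item[(ii)] There is exactly one class of nodes, and it is flexible.
\item[(iii)] The pair graph is connected, and $\Sinf$ is not a single coin.
\end{enumerate}
\end{theorem}
\begin{proof}
If there is only one class, every node is a root and its children are singletons. Thus (ii) implies (i) by Theorem~\ref{thm:main}.

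Assume (i). On a single coin every reduced function is a cocycle, including the nonsymmetric ones, so $\Sinf$ is not a single coin. Let $c$ be an $A$-valued function on the vertices of the pair graph that is constant on its components. Put
\[
\psi_X(\nu)=\sum_{\{x,x'\}\subset E_X,\ x\neq x'}\nu(x)\nu(x')\,c(X,\{x,x'\}).
\]
Separating the pairs that lie in a fibre of $\pi$ from the others gives \eqref{eq:chain}. Hence $\psi=W_D$, and $c(X,\{x,x'\})=\psi_X(e_x+e_{x'})=D_2$ is constant. As $A\neq0$, the graph is connected. This is (iii).

Assume (iii). Assign to a vertex $(X,\{x,x'\})$ the smallest node containing $x$ and $x'$. Every node arises in this way. If $\pi x\neq\pi x'$, then by Lemma~\ref{lem:trees}(a) the nodes containing $x,x'$ are the preimages of those containing $\pi x,\pi x'$. Adjacent vertices therefore give equivalent nodes, and there is only one class.

If this class were rigid, Lemma~\ref{lem:trees}(c) would make every arrow $X\to Y$ with $Y\neq\Us$ a bijection, hence an identity. The pair graph would have no edges, and thus just one vertex. Then $\Sinf$ would be a single coin. This proves (ii).
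\end{proof}

We can now give the optimal form of \cite[Prop.~6]{V2}. Let $G(X,Y)$ be the bipartite graph with vertex set $E_X\sqcup E_Y$ and edge set $E_{XY}$. It has no isolated vertices. A \emph{leaf} is a vertex of degree one.

\begin{prop}\label{prop:two}
Let $X\neq Y$ be variables of a finite information structure such that $XY$ exists. Suppose that $G(X,Y)$ is connected and has no vertex adjacent to two leaves. Then for every $\psi\in Z^1(\sh G^A)$ there is an admissible $D$ such that
\[
\psi_X=W_D,\qquad\psi_Y=W_D,\qquad\psi_{XY}=W_D.
\]
If the hypothesis on $G(X,Y)$ fails and $A\neq0$, the conclusion fails for some cocycle on the substructure $\{\Us,X,Y,XY\}$.
\end{prop}
\begin{proof}
By restriction, we may assume that $\Sinf=\{\Us,X,Y,XY\}$.

Suppose that the hypothesis holds, and let $V$ be the set of vertices of degree at least two. The graph is not a single edge, since $X\neq Y$, and it is not a star. Hence $|V|\geq2$, the set $V$ induces a connected subgraph, and every edge has an endpoint in $V$. The set $F_v$ of edges at a vertex $v$ is a fibre, hence a clan of $XY$. For adjacent $v,w\in V$, the sets $F_v$ and $F_w$ overlap in exactly one edge.

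Let $T$ be a node of $XY$. We claim that it contains $F_v$ for some $v\in V$. Otherwise $T$ is contained in every such set that it meets, and it meets at least one, say $F_v$. Among two edges of $T$, at least one joins $v$ to some $w\in V$. Then $T\subset F_v\cap F_w$, which is impossible.

If $T\supset F_v$ and $w\in V$ is adjacent to $v$, then $T$ meets $F_w$ without being contained in it, so $T\supset F_w$. By connectedness, $T=E_{XY}$. Thus the root is the only node of $XY$, and any $F_v$ with $v\in V$ shows that it is brittle. By Lemma~\ref{lem:trees}(a), condition (ii) of Theorem~\ref{thm:criterion} holds.

For the converse we show that condition (iii) fails. Suppose first that $G(X,Y)$ is disconnected. Whether two outcomes lie in the same component of $G(X,Y)$ is preserved along the edges of the pair graph. Both possibilities occur, unless $G(X,Y)$ is a perfect matching; but that would force $X=XY=Y$. So the pair graph is disconnected.

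Suppose finally that two leaves, say $y,y'\in E_Y$, are adjacent to the same $x$. The vertices $(Y,\{y,y'\})$ and $(XY,\{(x,y),(x,y')\})$, which coincide if $Y=XY$, form a component of the pair graph. If it is the only component, then $|E_{XY}|=2$ and $\Sinf$ is a single coin.
\end{proof}

\begin{ex}
Let $E_X=E_Y=\Zz/k$ with $k\geq5$, and let $E_{XY}$ consist of the pairs $(i,i)$ and $(i,i+1)$. This is the noisy typewriter channel. The graph is a cycle, so Proposition~\ref{prop:two} applies. The product is degenerate in the sense of \cite[Def.~2]{V2}: the first step of the lattice path would require two outcomes of one variable whose neighbors cover all $k$ outcomes of the other.
\end{ex}

\subsection{Computation of $H^n$}

We replace the bar complex by a complex indexed by chains of variables. The proof uses Solomon's idempotents in the algebra of a semilattice \cite{Solomon}. Chains may contain identity arrows, and topological terms applied to a poset refer to its nerve.

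\begin{lem}\label{lem:resolution}
For every $\sh R$-module $\sh M$, the groups $H^n(\Sinf,\sh M)$ are the cohomology of the complex
\[
\widetilde C^n(\sh M)=\prod_{Y_n\to\dots\to Y_0}Y_0.\sh M_{Y_n},
\]
with differential $d\phi(Y_0,\dots,Y_{n+1})=\sum_{i}(-1)^i\phi(Y_0,\dots,\widehat{Y_i},\dots,Y_{n+1})$.
\end{lem}
\begin{proof}
Define a complex of $\sh R$-modules by
\begin{gather*}
\sh Q_n(X)=\bigoplus_{X\to Y_n\to\dots\to Y_0}\sh R_XY_0\,\langle Y_0,\dots,Y_n\rangle,\\
\partial\bigl(r\langle Y_0,\dots,Y_n\rangle\bigr)=rY_1\langle Y_1,\dots,Y_n\rangle+\sum_{i=1}^n(-1)^ir\langle Y_0,\dots,\widehat{Y_i},\dots,Y_n\rangle.
\end{gather*}
Augment it by sending $r\langle Y_0\rangle$ to the sum of the coefficients of $r$. A morphism from the summand indexed by a chain to $\sh M$ is the same as an element of $Y_0.\sh M_{Y_n}$. Hence $\Hom_{\sh R}(\sh Q_\bullet,\sh M)=\widetilde C^\bullet(\sh M)$. This is exact in $\sh M$ in each degree, since $Y_0$ is idempotent. So each $\sh Q_n$ is projective, and it remains to show that $\sh Q_\bullet(X)$ resolves $\Zz$.

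Send $Y\in\sh S_X$ to the indicator function of $\{Z\in\sh S_X:Z\to Y\}$. This defines a ring homomorphism $\sh R_X\to\Zz^{\sh S_X}$. Its matrix is unitriangular, so it is an isomorphism. Thus $\sh R_X$ has a basis of orthogonal idempotents $\eta_Z$, with $Y\eta_Z=\eta_Z$ if $Z\to Y$ and $Y\eta_Z=0$ otherwise. The augmentation sends $\eta_X$ to $1$ and the other $\eta_Z$ to $0$.

Let $\mathbf J_Z=\{Y\in\sh S_X:Z\not\to Y\}$. A chain in $\sh S_X$ lies in $\mathbf J_Z$ exactly when its coarsest term $Y_0$ does. It follows that $\eta_Z\sh Q_\bullet(X)$ is the relative chain complex of the pair $(\sh S_X,\mathbf J_Z)$. If $Z\neq X$, both posets have the initial object $X$, so this complex is acyclic. If $Z=X$, then $\mathbf J_Z$ is empty, and the complex resolves $\Zz$.
\end{proof}

For $N\geq1$, let $\mathbf P_N$ be the poset of pairs $(X,\mu)$ with $\mu\in\Nn^{E_X}$ and $\norm\mu=N$. Its arrows are $(X,\mu)\to(Y,\pi_*\mu)$, for $\pi:X\to Y$. Let $\mathbf U_N$ be the subposet defined by $|\supp\mu|\geq2$. Thus $\mathbf U_1$ is empty, and the comparability graph of $\mathbf U_2$ is the pair graph. As usual, $\widetilde H^{-1}(\emptyset;A)=A$.

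\begin{theorem}\label{thm:all}
For every finite information structure, every abelian group $A$ and every $n\geq0$,
\[
H^n(\Sinf,\sh G^A)\cong\prod_{N\geq1}\widetilde H^{n-1}(\mathbf U_N;A).
\]
\end{theorem}
\begin{proof}
By triangularity, every $g\in\sh G^A_X$ has a unique Newton expansion
\[
g(\nu)=\sum_{0\neq\mu\leq\nu}\binom\nu\mu\,\hat g(\mu),\qquad\binom\nu\mu=\prod_{x\in E_X}\binom{\nu(x)}{\mu(x)},
\]
and the coefficients $\hat g(\mu)\in A$ are arbitrary. Let $\pi:X\to Y$. Vandermonde's identity
\[
\binom{\pi_*\nu}{\mu'}=\sum_{\pi_*\mu=\mu'}\binom\nu\mu
\]
shows that pullback acts on coefficients by $\hat g\mapsto\hat g\circ\pi_*$. Moreover, for $\mu\neq0$,
\[
\sum_{y\in E_Y}\binom{\nu|_{\pi^{-1}y}}{\mu}=
\begin{cases}\binom\nu\mu&\text{if }|\supp\pi_*\mu|=1,\\0&\text{otherwise.}\end{cases}
\]
Hence $Y.\sh G^A_X$ consists of the $g$ such that $\hat g(\mu)=0$ whenever $|\supp\pi_*\mu|\geq2$.

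A chain $Y_n\to\dots\to Y_0$, together with $\mu\in\Nn^{E_{Y_n}}$ of magnitude $N$, is the same as an $n$-simplex of $\mathbf P_N$. This simplex lies in $\mathbf U_N$ exactly when the image of $\mu$ on $E_{Y_0}$ has at least two points in its support. Taking Newton coefficients therefore identifies $\widetilde C^\bullet(\sh G^A)$ with the product over $N$ of the relative cochain complexes of $(\mathbf P_N,\mathbf U_N)$. Each $\mathbf P_N$ has the terminal object $(\Us,N)$, so
\[
H^n(\mathbf P_N,\mathbf U_N;A)\cong\widetilde H^{n-1}(\mathbf U_N;A).
\]
Lemma~\ref{lem:resolution} completes the proof.
\end{proof}

In degree $0$ only $N=1$ contributes, which recovers the exponential class of \cite[Prop.~4]{V2}.

Say that $Z$ is \emph{independent} of $Y$ if $YZ$ exists and $E_{YZ}=E_Y\times E_Z$. The hypothesis of the next theorem holds for infinitely many coins, that is, when the variables are the finite subsets $I$ of an infinite set and $E_I=\{0,1\}^I$.

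\begin{theorem}\label{thm:stable}
Let $\Sinf$ be a finite information structure. Suppose that for every finite set of variables there is a variable $Z\neq\Us$ independent of each of them. Then for every abelian group $A$, every $n\geq0$ and every $k\geq n+2$,
\[
H^n(\Sinf,\sh G^A)\cong H^{n+k}(K(\Zz,k);A).
\]
\end{theorem}
\begin{proof}
Let $\mathbf W_N$ be the poset of pairs $(X,w)$, where $w\in E_X^N$ is a nonconstant word, with arrows $(X,w)\to(Y,\pi w)$. It is empty for $N=1$. We claim that it is contractible for $N\geq2$.

Given a finite subposet, choose $Z\neq\Us$ independent of the variables occurring in it, and a nonconstant word $z\in E_Z^N$. The arrows
\[
(Y,w)\longleftarrow(YZ,(w,z))\longrightarrow(Z,z)
\]
are natural in $(Y,w)$, so the inclusion of the subposet is null-homotopic. Every compact subset of the nerve lies in the nerve of a finite subposet, and the claim follows.

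The symmetric group $\Sigma_N$ acts on $\mathbf W_N$ by permuting positions. A simplex is a chain of variables together with a word for the finest one, and orbits of words are histograms. Hence $|\mathbf W_N|/\Sigma_N=|\mathbf U_N|$. If $H\subset\Sigma_N$ is a subgroup with $r$ orbits on $\{1,\dots,N\}$, its fixed subposet is isomorphic to $\mathbf W_r$. It is thus empty when $H$ is transitive, and contractible otherwise. These properties determine a $\Sigma_N$-CW complex up to equivariant homotopy equivalence: it is the universal space for the family of nontransitive subgroups \cite[I.6]{tD}.

Lesh \cite{Lesh} related this space to the symmetric products $Sp^N=Sp^N(S^k)$. We recall the comparison; see also \cite[Sec.~1]{Schwede}. Let $V$ be the kernel of the sum $(\Rr^k)^N\to\Rr^k$, and let $S(V)$ be its unit sphere. The quotient $Sp^N/Sp^{N-1}$ is the one-point compactification of $\Rr^k\times V/\Sigma_N$, so
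\[
H^{n+k}(Sp^N,Sp^{N-1};A)\cong\widetilde H^{n-1}(S(V)/\Sigma_N;A).
\]
The fixed set $S(V)^H$ is empty for transitive $H$, and is otherwise a sphere of dimension at least $k-1$. The universal space can therefore be built from $S(V)$ by attaching equivariant cells of dimension at least $k$. As $k\geq n+2$, the last group is isomorphic to $\widetilde H^{n-1}(\mathbf U_N;A)$.

Finally, $Sp^\infty$ is a $K(\Zz,k)$ by the Dold--Thom theorem \cite{DT}. Steenrod's splitting theorem \cite{Steenrod} states that
\[
\widetilde H_*(Sp^\infty;\Zz)\cong\bigoplus_{N\geq1}H_*(Sp^N,Sp^{N-1};\Zz).
\]
By universal coefficients, $H^{n+k}(Sp^\infty;A)$ is the product of the relative groups above. We conclude by Theorem~\ref{thm:all}.
\end{proof}

\begin{ex}
Keep the hypothesis of Theorem~\ref{thm:stable}, and let the functionals take values in the multiplicative group $A=\Rr^*\cong\Rr\times\Zz/2$. For $n\geq1$, the factor $\Rr$ contributes nothing. By Serre's computation \cite{Serre}, $H^n(\Sinf,\sh G^A)$ is then a vector space over $\Zz/2$ with a basis indexed by the operations
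\[
Sq^{i_1}\cdots Sq^{i_m},\qquad i_1+\dots+i_m=n,\quad i_j\geq2i_{j+1},\quad i_m\geq2.
\]
It vanishes for $n=1$, in agreement with the characterization of the Fonten\'e--Ward coefficients. It is nonzero for every $n\geq2$.
\end{ex}

\section{Relation with probabilistic information cohomology}\label{sec:prob}

Fix $\alpha>0$. The module $\sh F_\alpha$ of \cite{V1,V2} consists of the Borel functions of a probability law on $E_X$, with action
\[
(Y.\phi)(p)=\sum_{y}p(Y=y)^\alpha\,\phi(p|_{Y=y}),
\]
where the sum runs over the outcomes of positive probability. Extend each function by $\phi(\nu)=\norm\nu^\alpha\phi(\nu/\norm\nu)$ and $\phi(0)=0$. This identifies $\sh F_\alpha$ with the submodule of $\sh G^{\Rr_{\geq0},\Rr}$ formed by the Borel functions that are homogeneous of degree $\alpha$. The $\alpha$-entropy becomes
\[
S_\alpha(\nu)=L_\alpha(\norm\nu)-\sum_xL_\alpha(\nu(x)),
\]
where $L_1(t)=t\ln t$ and $L_\alpha(t)=t^\alpha/(\alpha-1)$ for $\alpha\neq1$.

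We use the classical solution of the fundamental equation of information theory. Let $u:[0,1]\to\Rr$ be measurable, with $u(x)=u(1-x)$ and $u(0)=0$. Suppose that
\begin{equation}\label{eq:FEITH}
u(x)+(1-x)^\alpha u\Bigl(\frac y{1-x}\Bigr)=u(y)+(1-y)^\alpha u\Bigl(\frac x{1-y}\Bigr)
\end{equation}
for $x,y\in[0,1)$ with $x+y\leq1$. Then $u(x)=\lambda S_\alpha(x,1-x)$ for some $\lambda\in\Rr$. See Lee \cite{Lee} and Kannappan and Ng \cite{KN} for $\alpha=1$, and Dar\'oczy \cite{Daroczy} for $\alpha\neq1$.

\begin{theorem}\label{thm:prob}
Let $\Sinf\neq\{\Us\}$ be a finite information structure and let $\alpha>0$. The elements of $Z^1(\sh F_\alpha)$ are exactly the sums \eqref{eq:expansion} in which the functions $g_T:\Rr_{\geq0}^{\ch(T)}\to\Rr$ are reduced, Borel and homogeneous of degree $\alpha$, satisfy \textup{(R)}, and equal $\lambda_\tau S_\alpha$ on each flexible class $\tau$, for some $\lambda_\tau\in\Rr$. The functions $g_T$ are unique.

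If there is a rigid class, $Z^1(\sh F_\alpha)$ is infinite dimensional. Otherwise it is the product of one copy of $\Rr$ for each class. In particular, $Z^1(\sh F_\alpha)=\Rr S_\alpha$ if and only if the pair graph is connected and $\Sinf$ is not a single coin.
\end{theorem}
\begin{proof}
Formulae \eqref{eq:expansion} and \eqref{eq:gT} transfer measurability and homogeneity between the $\psi_X$ and the $g_T$. The description of the cocycles in Theorem~\ref{thm:main} used $\Lambda=\Nn$ only through three properties of $W_D$: identity \eqref{eq:grouping}, the determination of the parameter by the values on two outcomes, and the last assertion of Lemma~\ref{lem:interval}. The first two hold for $\lambda S_\alpha$. For the third, by \eqref{eq:telescope}, it is enough to show that a reduced Borel solution $f$ of \eqref{eq:assoc}, homogeneous of degree $\alpha$, is a multiple of $S_\alpha$.

Put $\beta(a,b)=f(a,b)-f(b,a)$. Add the instances of \eqref{eq:assoc} for $(a,b,c)$ and $(c,a,b)$, and subtract the one for $(a,c,b)$. The result is
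\[
\beta(a+b,c)=\beta(a,c)+\beta(b,c).
\]
Measurable additive functions on $\Rr_{\geq0}$ are linear. Since $\beta$ is antisymmetric, $\beta(a,b)=ab\,\beta(1,1)=0$. So $f$ is symmetric.

Now \eqref{eq:assoc} for $(x,1-x-y,y)$ is equation \eqref{eq:FEITH} for $u(x)=f(x,1-x)$. By homogeneity, $f=\lambda S_\alpha$. This proves the description of the cocycles.

A flexible class contributes one real parameter. A rigid class contributes at least all the symmetric Borel functions on a simplex of positive dimension that vanish at its vertices, and these form an infinite-dimensional space. Thus $Z^1(\sh F_\alpha)$ is spanned by the nonzero cocycle $S_\alpha$ exactly when condition (ii) of Theorem~\ref{thm:criterion} holds.
\end{proof}

In degree one, the same trees therefore govern the multinomial identities and the chain rules of all types $\alpha>0$. Our computation in higher degrees relies on the Newton expansion, and does not extend as it stands to measurable functions of a probability law.

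\end{document}
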